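# Which Kernels Make the Jackknife Empirical Likelihood $K$-sample Test Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife empirical likelihood test of Sang, Dang and Zhao compares $K$ distributions by checking whether they and their mixture have the same Gini mean difference. We ask which other $U$-statistic parameters can be used in this way, under a second moment condition. On a convex model not contained in a line, equality of the $K+1$ parameters forces equality of the distributions if and only if the parameter is strictly quasi-concave or strictly quasi-convex. The criterion becomes explicit for nonnegative kernels of any degree that vanish when two arguments coincide. On the distributions with a positive parameter, the test is then consistent against all fixed alternatives if and only if the kernel generates Lorentzian polynomials and its integrals in one argument determine the distribution. Neither criterion depends on $K$ or on the sampling proportions. In particular, there are metrics for which the test is consistent although the energy distance takes negative values.

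**Keywords:** $K$-sample test, Jackknife empirical likelihood, $U$-statistic, Gini mean difference, Negative type, Lorentzian polynomial.

*MSC 2020 subject classification:* 62G10, 62G20, 62E10.

## 1 Introduction

Many tests for the equality of $K$ distributions are built from averages of a kernel over the data. The choice of kernel decides whether such a test can detect every alternative. For tests based on the energy distance ([19]), the admissible kernels are described by the following notion.

**Definition 1.1 (Negative type).** Let $\rho\ge0$ be symmetric with $\rho(x,x)=0$. For independent $X,X'\sim F$ and $Y,Y'\sim G$, put
$$\mathcal E(F,G)=2\,\mathbb E\rho(X,Y)-\mathbb E\rho(X,X')-\mathbb E\rho(Y,Y').$$
The kernel $\rho$ has *negative type* if $\mathcal E(F,G)\ge0$ for all finitely supported $F$ and $G$. It has *strong negative type* on a class of distributions if $\mathcal E(F,G)>0$ for all distinct $F$ and $G$ in the class.

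Strong negative type goes back to Zinger, Kakosyan and Klebanov ([20]). Lyons ([11]) developed it for metric spaces, and Sejdinovic *et al.* ([16]) related it to characteristic kernels. For $0<p<2$, the Euclidean kernel $\|x-y\|^p$ has strong negative type on the distributions with a finite $p$th moment ([19]).

Sang, Dang and Zhao ([15]) used distances in a different way. Let $\Delta(F)=\mathbb E\|X-X'\|$ be the Gini mean difference, and let $F_0=\sum_{k=1}^K\alpha_kF_k$ be the pooled distribution. They applied the jackknife empirical likelihood (JEL) of [9] to the hypothesis
$$\Delta(F_0)=\Delta(F_1)=\dots=\Delta(F_K), \tag{1}$$
and obtained a $\chi^2_{K-1}$ limit. The identity
$$\Delta(F_0)-\sum_{k=1}^K\alpha_k\Delta(F_k)=\sum_{1\le j<k\le K}\alpha_j\alpha_k\,\mathcal E(F_j,F_k)$$
shows that (1) implies $F_1=\dots=F_K$. The two-sample tests of Biswas and Ghosh ([3]) and of Song and Chen ([18]) also compare several kernel averages. Their consistency likewise rests on positivity of an energy distance or its kernel analogue.

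Hypothesis (1), however, makes sense for every $U$-statistic parameter, including those with no associated energy distance. Even for a distance, (1) says more than that an energy distance vanishes, so negative type need not be the right condition. We therefore ask exactly which kernels give a consistent test. We know of no earlier necessary and sufficient condition, even in degree two.

For an arbitrary kernel and a convex model not contained in a line, Theorem 2.2 shows that (1) characterizes equality of distributions exactly when $\Delta$ or $-\Delta$ is strictly quasi-concave. Theorem 2.3 treats nonnegative kernels that vanish when two arguments coincide. On the distributions with $\Delta>0$, consistency for a single choice of sampling proportions forces $\log\Delta$ to be strictly concave, and is equivalent to three explicit conditions on the kernel. For a metric, they say that every distance matrix has at most one positive eigenvalue and that mean distances to points determine the distribution.

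The second answer uses the Lorentzian polynomials of Brändén and Huh ([5]), developed independently by Anari, Liu, Oveis Gharan and Vinzant ([1]). On a finite sample space, log-concavity of these polynomials is due to those authors, and the case of equality to Murai, Nagaoka and Yazawa ([13]). Our sufficiency proof extends their results to general distributions. The main new part is necessity. For quadratic forms on an orthant, the relation between quasi-concavity and eigenvalues is classical ([12]). Here quasi-concavity must first be deduced from consistency, and it is obtained only on the probability simplex.

Section 2 defines the test and states the results. Section 3 applies them to particular kernels, and Section 4 discusses their scope. The proofs are collected in Section 5.

## 2 JEL test for $K$ samples based on a general $U$-statistic

Let $\mathcal X$ be a measurable space with at least three points and measurable singletons. Let $h$ be a symmetric measurable kernel of degree $r\ge2$. For a fixed $K\ge2$, we observe independent samples of sizes $n_1,\dots,n_K$ from $F_1,\dots,F_K$, and put $n=\sum_kn_k$. We assume throughout:

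- **C1.** $|h(x_1,\dots,x_r)|\le C\prod_ib(x_i)$ for a measurable function $b\ge1$, and each $F_k$ belongs to $\mathcal P=\{F:\int b^2\,dF<\infty\}$.
- **C2.** $n_k/n\to\alpha_k>0$ for $k=1,\dots,K$.

For independent $X_1,\dots,X_r\sim F$, define
$$\Delta(F)=\mathbb E h(X_1,\dots,X_r),\qquad g_F(x)=\mathbb Eh(x,X_2,\dots,X_r),\qquad \sigma^2(F)=\operatorname{Var}g_F(X_1).$$
We call $F$ *non-degenerate* if $\sigma^2(F)>0$.

### 2.1 The test

Give the pooled sample the index $0$, with $n_0=n$ and $F_0=\sum_{k=1}^K\alpha_kF_k$. For $k=0,\dots,K$, let $U_k$ be the $U$-statistic of sample $k$, and let $U_k^{(-i)}$ be its value after deleting observation $i$. The pseudo-values are
$$\hat V_i^k=n_kU_k-(n_k-1)U_k^{(-i)}.$$
With $\inf\emptyset=\infty$, put
$$\ell_k(\theta)=\inf\Big\{-2\sum_{i=1}^{n_k}\log(n_kp_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i\hat V_i^k=\theta\Big\},$$
$$-2\log R=\inf_\theta\sum_{k=0}^K\ell_k(\theta).$$
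For $h(x,y)=\|x-y\|$, this is the statistic of [15]. At a fixed level $\gamma\in(0,1)$, the test rejects when $-2\log R$ exceeds the $1-\gamma$ quantile of $\chi^2_{K-1}$.

The first theorem links the test to (1). Parts (i) and (ii) extend the theorems of [15] to general kernels.

**Theorem 2.1.** *Assume C1 and C2.*

*(i) If $F_1=\dots=F_K$ is non-degenerate, then $-2\log R\xrightarrow{d}\chi^2_{K-1}$.*

*(ii) If (1) fails, the rejection probability tends to one.*

*(iii) If (1) holds, $F_0,\dots,F_K$ are non-degenerate, and $n_k=\alpha_kn+o(\sqrt n)$ for $k\ge1$, then the upper limit of the rejection probability is less than one.*

A *model* is a convex set $\mathcal Q\subset\mathcal P$. We call the test *consistent on $\mathcal Q$* for the proportions $(\alpha_1,\dots,\alpha_K)$ if its power tends to one whenever $F_1,\dots,F_K\in\mathcal Q$ are not all equal and C2 holds.

### 2.2 Arbitrary kernels

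**Definition 2.1.** The parameter $\Delta$ has the *pooling property* on $\mathcal Q$ for $(\alpha_1,\dots,\alpha_K)$ if, for $F_1,\dots,F_K\in\mathcal Q$, equation (1) implies $F_1=\dots=F_K$.

Recall that $\Delta$ is *strictly quasi-concave* if
$$\Delta(tF+(1-t)G)>\min\{\Delta(F),\Delta(G)\}\qquad(F\ne G,\ 0<t<1).$$
It is *quasi-concave* if the weak inequality holds, and *(strictly) quasi-convex* if $-\Delta$ is (strictly) quasi-concave.

**Theorem 2.2.** *Assume C1, and let $\mathcal Q$ be a model not contained in a line. The following are equivalent.*

*(a) $\Delta$ has the pooling property on $\mathcal Q$ for some $K\ge2$ and some positive proportions.*

*(b) $\Delta$ has the pooling property on $\mathcal Q$ for all $K\ge2$ and all positive proportions.*

*(c) $\Delta$ is strictly quasi-concave on $\mathcal Q$, or strictly quasi-convex on $\mathcal Q$.*

Combining the two theorems gives the following.

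**Corollary 2.1.** *In the setting of Theorem 2.2, condition (c) implies that the test is consistent on $\mathcal Q$. If every member of $\mathcal Q$ is non-degenerate, then (c) is also necessary.*

**Remark 2.1.** Models contained in a line must be excluded. Index the distributions on $\{-3/2,3/2\}$ by their mean $t$, and let $\Delta=t^3-3t$. This function takes no value three times on $[-3/2,3/2]$, so it has the pooling property. It is neither quasi-concave nor quasi-convex.

### 2.3 Dispersion kernels

We call $h$ a *dispersion kernel* if it is nonnegative, is not identically zero, and vanishes whenever two of its arguments coincide. Every metric is a dispersion kernel of degree two. We work on the model
$$\mathcal P_+=\{F\in\mathcal P:\Delta(F)>0\}.$$
Some restriction of this kind is needed: for $r\ge3$, two point masses and all their mixtures have $\Delta=0$.

Call a set of $r$ points a *basis* if $h$ is positive on it. Consider the following conditions.

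- **L1.** If $A$ and $B$ are bases and $x\in A\setminus B$, then $(A\setminus\{x\})\cup\{y\}$ is a basis for some $y\in B\setminus A$.
- **L2.** For all $z_3,\dots,z_r$ and all $x_1,\dots,x_N$, the matrix $\big(h(x_i,x_j,z_3,\dots,z_r)\big)_{i,j\le N}$ has at most one positive eigenvalue.
- **L3.** If $F,G\in\mathcal P$ and $\int h(x_1,\dots,x_{r-1},y)\,d(F-G)(y)=0$ for all $x_1,\dots,x_{r-1}$, then $F=G$.

Conditions L1 and L2 say that $\Delta$ is a Lorentzian polynomial in the masses placed on any finite set. Condition L1 holds automatically when $h$ is positive on all sets of $r$ distinct points.

**Theorem 2.3.** *Let $h$ be a dispersion kernel satisfying C1. The following are equivalent.*

*(a) The test is consistent on $\mathcal P_+$ for some $K\ge2$ and some positive proportions.*

*(b) The test is consistent on $\mathcal P_+$ for all $K\ge2$ and all positive proportions.*

*(c) $\log\Delta$ is strictly concave on $\mathcal P_+$.*

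*(d) Conditions L1, L2 and L3 hold.*

*If L1 or L2 fails for the restriction of $h$ to a finite set $E$, then, for any proportions, the test is inconsistent against some alternative consisting of non-degenerate distributions on $E$.*

**Remark 2.2.** If $\rho$ has negative type and $w\ge0$, then the kernel $w(x)w(y)\rho(x,y)$ satisfies L2. Indeed, its quadratic form is nonpositive on the vectors $c$ with $\sum_ic_iw(x_i)=0$. Thus L2, unlike negative type, is preserved by reweighting the points. This relation between the two conditions is classical in matrix theory ([2, Chapter 4]).

**Remark 2.3.** Under (d), for $F_1,\dots,F_K\in\mathcal P_+$, the quantity
$$1-\frac{\prod_{k=1}^K\Delta(F_k)^{\alpha_k}}{\Delta(F_0)}$$
lies in $[0,1)$ and vanishes only when all the distributions agree. It is the categorical Gini correlation of [6] with a geometric mean in place of the arithmetic mean. The arithmetic version can be negative under (d), as Section 3.1 shows.

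**Corollary 2.2.** *Let $h=\rho$ be the metric of a separable metric space with at least three points, and let $\mathcal P$ consist of the Borel distributions with a finite second moment.*

*(i) The test is consistent on $\mathcal P_+$ if and only if every distance matrix has at most one positive eigenvalue and the map $F\mapsto\int\rho(\cdot,y)\,dF(y)$ is one-to-one on $\mathcal P$.*

*(ii) If $\rho$ is unbounded, the eigenvalue condition is equivalent to negative type.*

*(iii) If $\rho$ comes from a norm on $\mathbb R^d$, the test is consistent on $\mathcal P_+$ if and only if $\rho$ has strong negative type on $\mathcal P$.*

## 3 Examples

For dispersion kernels, consistency below means consistency on $\mathcal P_+$.

### 3.1 A metric that is not of negative type

Metrics satisfying L2 without having negative type are known ([7]). The following family shows the statistical difference between the two conditions.

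Let $\mathcal X=A\cup B$, where $A$ has two points at distance $s\in(0,2]$ and $B$ has three points at mutual distance $2$. Let every distance between $A$ and $B$ be $1$. For the uniform distributions $G_A$ and $G_B$,
$$\mathcal E(G_A,G_B)=2-\frac s2-\frac43 .$$
This is zero at $s=4/3$ and negative for larger $s$.

The distance matrix has eigenvalue $-s$ on the zero-sum vectors supported by $A$, and eigenvalue $-2$ on those supported by $B$. On the remaining subspace, spanned by $G_A$ and $G_B$, its quadratic form has matrix
$$\begin{pmatrix}s/2&1\\1&4/3\end{pmatrix}.$$
Hence L2 holds exactly when $s\le3/2$. For $s<3/2$ the distance matrix is nonsingular. For $s=3/2$ its null space is spanned by $4G_A-3G_B$, whose total mass is not zero. So L3 holds in both cases.

The JEL test is therefore consistent exactly when $s\le3/2$, whereas strong negative type already fails at $s=4/3$.

### 3.2 A kernel on the real line

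Let $h(x,y)=\sinh|x-y|$ and $b(x)=e^{|x|}$. The energy distance between a point mass at $0$ and the uniform distribution on $\{-a,a\}$ is $(2-\cosh a)\sinh a$, which is negative for large $a$.

Nevertheless,
$$\sinh|x-y|=\tfrac12e^{-x}e^{-y}\,|e^{2x}-e^{2y}|,$$
so L2 follows from Remark 2.2. The function $u(x)=\int\sinh|x-y|\,dF(y)$ satisfies $u''-u=2F$ in the sense of distributions, with $F$ viewed as a measure. This gives L3, and the test is consistent.

### 3.3 Two kernels of degree three

Let $h$ be the geometric mean of the three distances between three points of $\mathbb R^d$, with $b(x)=(1+\|x\|)^{2/3}$. Fixing one point gives a kernel $w(x)w(y)\|x-y\|^{1/3}$, so L2 holds. The hypothesis of L3 gives
$$\int\|x_1-y\|^{1/3}\|x_2-y\|^{1/3}\,d(F-G)(y)=0\qquad(x_1\ne x_2).$$
Divide by $\|x_2\|^{1/3}$ and let $\|x_2\|\to\infty$. Integrating the resulting identity in $x_1$ against $F-G$ shows that the energy distance of exponent $1/3$ vanishes. Thus $F=G$, and the test is consistent.

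Now let $h$ be the smallest of the three distances, on the real line. Fix the point $0$. On the indicator vectors of $\{1,2\}$ and $\{10,20\}$, the form $h(\cdot,\cdot,0)$ has the positive definite matrix
$$\begin{pmatrix}2&6\\6&20\end{pmatrix}.$$
So L2 fails. For every $K$ and all proportions, the test is inconsistent against some alternative supported on $\{0,1,2,10,20\}$.

### 3.4 Volumes of simplices

Let $d\ge2$ and $p>0$. Let $h$ be the $p$th power of the volume of the simplex spanned by $d+1$ points of $\mathbb R^d$, with $b(x)=(1+\|x\|)^p$. An invertible affine map multiplies all pseudo-values by the same constant, so the test is affine invariant.

Concavity properties of this parameter are known in several cases. For $p=1$ they follow from the Brunn–Minkowski inequality for the lift zonoid of [10]. See [14] for $p=2$, and [1] for finite supports and $p\le2$. We check the conditions of Theorem 2.3 directly.

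Condition L1 is the exchange property of affine bases. Fix $d-1$ affinely independent points, and project along their affine hull onto a plane, sending the hull to the origin. In polar coordinates, the resulting kernel is
$$w(x)w(y)\,|\sin(\vartheta_x-\vartheta_y)|^p=2^{-p}w(x)w(y)\,|e^{2i\vartheta_x}-e^{2i\vartheta_y}|^p .$$
Affinely dependent points give the zero kernel. Thus L2 holds for $p\le2$.

For $p>2$, a positive multiple of $(|i-j|^p)_{i,j\le4}$ occurs among the matrices in L2. It has a positive eigenvalue on the vectors symmetric under reversal. It has another on the antisymmetric vectors, where its determinant is $3^p-(2^p-1)^2<0$. So L2 fails.

The hypothesis of L3 says that $\mathbb E|u^{\mathsf T}X-t|^p$ is the same under $F$ and $G$ for all $u$ and $t$. For $p<2$, this forces all one-dimensional projections to agree. For $p=2$, it fixes only the first two moments. The test is therefore consistent exactly when $0<p<2$.

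### 3.5 The distance variance

The distance variance ([8])
$$\Delta(F)=\mathbb E|X-X'|^2+(\mathbb E|X-X'|)^2-2\,\mathbb E\big(|X-X'|\,|X-X''|\big)$$
is a parameter of degree four, to which Theorem 2.2 applies. Consider the distributions on $\{-1,0,1\}$. At the mass vectors $(0.2,0.8,0)$ and $(0,0.8,0.2)$, we have $\Delta=0.1024$. At their midpoint, $\Delta=0.0656$. So $\Delta$ is not quasi-concave. It is not quasi-convex either, since it vanishes at point masses. It therefore lacks the pooling property for every choice of proportions.

## 4 Conclusion

We have determined when comparing a $U$-statistic parameter across $K$ populations and their mixture characterizes equality of the populations, on any convex model not contained in a line. For dispersion kernels on $\mathcal P_+$, conditions L1–L3 play the role for the JEL test that strong negative type plays for the energy distance. They allow strictly more kernels in degree two, and they apply in every degree.

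These results concern fixed alternatives and a fixed $K$. They do not compare the power of consistent kernels, and we report no finite-sample experiments. For kernels other than dispersion kernels, our criterion is stated in terms of $\Delta$ rather than $h$, and its necessity for consistency is proved only for non-degenerate models.

## 5 Appendix

**Lemma 5.1.** *Assume C1 and C2. For $k=0,\dots,K$, the pseudo-values $\hat V_i^k$ have mean $U_k$. Their empirical variance $s_k^2$ satisfies $s_k^2\to r^2\sigma^2(F_k)$ in probability. Moreover, $U_k\to\Delta(F_k)$ in probability and $\max_i|\hat V_i^k|=o_p(\sqrt n)$.*

**Proof.** We have $\mathbb EU_k=\Delta(F_k)$ for $k\ge1$. Comparing sampling of the group labels with and without replacement gives
$$\mathbb EU_0=\Delta\Big(\sum_{k=1}^K\frac{n_k}nF_k\Big)+O(n^{-1}). \tag{2}$$
Only a fraction $O(1/n)$ of the pairs of terms in $U_k$ share an observation. Hence $\operatorname{Var}U_k=O(1/n)$, which proves the convergence of $U_k$.

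Let $\hat g_i$ be the average of $h$ over the $r$-subsets of sample $k$ that contain its $i$th observation $X_i$. The $\hat g_i$ have mean $U_k$. Since $n_kU_k=(n_k-r)U_k^{(-i)}+r\hat g_i$,
$$\hat V_i^k=U_k+\frac{r(n_k-1)}{n_k-r}(\hat g_i-U_k).$$
Apply the two preceding arguments conditionally on $X_i=x$. Uniformly in $i$ and $x$, the conditional mean of $\hat g_i$ is $g_{F_k}(x)+o(1)b(x)$, and its conditional variance is $O(b(x)^2/n)$. Therefore
$$\sum_i\{\hat g_i-g_{F_k}(X_i)\}^2=o_p(n).$$
The remaining assertions follow from the law of large numbers and the square integrability of $g_{F_k}(X_i)$. ∎

**Lemma 5.2.** *Let $f$ be a real polynomial on a nonempty open convex set $\Omega\subset\mathbb R^m$, where $m\ge2$, and let $0<\alpha<1$. Let $Z$ be a semialgebraic set of dimension at most $m-2$ whose intersection with $\Omega$ is closed in $\Omega$. Suppose that*
$$f(u)=f(v)=f(\alpha u+(1-\alpha)v) \tag{3}$$
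*has no solution with $u\ne v$ and all three points in $\Omega\setminus Z$. Then $f$ or $-f$ is quasi-concave on $\Omega$.*

**Proof.** *Step 1: a local form of $f$.* The polynomial $f$ is not constant. It has finitely many critical values, by the semialgebraic Sard theorem ([4]). For each critical value $c$, let $P_c$ be the product of the distinct irreducible factors of $f-c$. Since $P_c$ is square-free, the set $\{P_c=0,\ \nabla P_c=0\}$ has dimension at most $m-2$. Add these sets to $Z$.

Near every $w\in\Omega\setminus Z$, we can now write
$$f=f(w)\pm q^j,\qquad q(w)=0,\quad\nabla q(w)\ne0, \tag{4}$$
with $q$ smooth and $j\ge1$ an integer. If $f(w)$ is not a critical value, take $q=f-f(w)$. Otherwise exactly one irreducible factor $P$ of $f-f(w)$ vanishes at $w$, and $\nabla P(w)\ne0$. Write $f-f(w)=P^j\psi$ with $\psi(w)\ne0$, and take $q=P|\psi|^{1/j}$.

*Step 2: short chords have one sign.* Choose a ball in $\Omega\setminus Z$ about $w$ on which (4) holds. Inside it, choose a neighborhood $O$ of $w$ with smooth coordinates $(q,y)$ ranging over $(-2\varepsilon,2\varepsilon)\times D$, where $D$ is an open ball in $\mathbb R^{m-1}$.

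Call an ordered pair $(u,v)$ of distinct points of $O$ a *chord* if $q(u)=q(v)$. Put
$$\beta(u,v)=q(\alpha u+(1-\alpha)v)-q(u).$$
By hypothesis, $\beta$ vanishes on no chord. If $m\ge3$, the set of chords is connected, so $\beta$ has constant sign.

If $m=2$, the set of chords has two components, exchanged by reversal. Take a chord $(u,v)$ whose segment lies in $O$, and a component of the nonempty set $\{q\ne q(u)\}$ in this segment. The endpoints of that component form a chord on which $\beta$ has the same sign in both orders. So $\beta$ again has constant sign.

*Step 3: $j$ is odd.* Suppose that $j$ is even. Replacing $q$ by $-q$ if necessary, assume $\beta>0$. Fix distinct $y_0,y_1\in D$. For $0\le t\le1$, let $u_t$ and $v_t$ have coordinates
$$(-t\varepsilon,\ y_0)\qquad\text{and}\qquad(-t\varepsilon,\ ty_0+(1-t)y_1).$$
The continuous function $q(\alpha u_t+(1-\alpha)v_t)+q(u_t)$ is positive at $t=0$ and equals $-2\varepsilon$ at $t=1$. At one of its zeros, $u_t\ne v_t$, and $|q|$ has the same value at all three points. This solves (3), a contradiction.

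Thus $j$ is odd, and $f$ is a strictly monotone function of $q$ near $w$. By Step 2, the difference $f(\alpha u+(1-\alpha)v)-f(u)$ has one sign $s(w)$ for all distinct $u,v$ near $w$ with $f(u)=f(v)$. Every nonempty open subset of $O$ contains a chord, so $s$ is locally constant on $\Omega\setminus Z$.

*Step 4: the sign is global.* For $a\in\Omega\setminus Z$, the union of the rays from $a$ through $Z$ has dimension at most $m-1$. So the segment from $a$ to almost every point of $\Omega$ avoids $Z$. It follows that $\Omega\setminus Z$ is connected, and that every segment in $\Omega$ is a limit of segments avoiding $Z$. Replacing $f$ by $-f$ if necessary, assume $s\equiv+1$.

Suppose that $f$ is not quasi-concave on some segment avoiding $Z$. Its restriction to the segment is a nonconstant polynomial with a strict interior local minimum. Arbitrarily near this minimum, there are $u\ne v$ with $f(u)=f(v)$ and smaller values between them. This contradicts $s\equiv+1$. By continuity, $f$ is quasi-concave on every segment. ∎

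A homogeneous polynomial of degree $r\ge2$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each of its partial derivatives of order $r-2$ has a Hessian with at most one positive eigenvalue. For a *multiaffine* polynomial, that is, one of degree at most one in each variable, M-convexity is the exchange property L1. We use the following results.

**Lemma 5.3 (Brändén and Huh [5, Theorems 2.10, 2.25 and 2.30]).**

*(i) If $f$ is Lorentzian and $A$ is a matrix with nonnegative entries, then $v\mapsto f(Av)$ is Lorentzian.*

*(ii) For a fixed degree and number of variables, the Lorentzian polynomials form a closed set.*

*(iii) A homogeneous polynomial with nonnegative coefficients is Lorentzian if and only if it and each of its partial derivatives, of every order, is either zero or log-concave on the positive orthant.*

Let $\mathcal S$ be the space of signed measures spanned by $\mathcal P$. On $\mathcal S$, define
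$$T(\mu_1,\dots,\mu_r)=\int h\,d\mu_1\cdots d\mu_r,\qquad\Delta(\mu)=T(\mu,\dots,\mu).$$
As an argument of $T$, a point $x$ stands for the unit mass at $x$, and $F^j$ stands for $j$ copies of $F$.

Suppose that $\Delta(F)>0$ and $\mu\in\mathcal S$. Put $a=T(\mu,F^{r-1})/\Delta(F)$ and $\delta=\mu-aF$. Then $T(\delta,F^{r-1})=0$, and direct differentiation gives
$$\frac{d^2}{dt^2}\log\Delta(F+t\mu)\Big|_{t=0}=r(r-1)\frac{T(\delta,\delta,F^{r-2})}{\Delta(F)}-ra^2. \tag{5}$$

For a dispersion kernel and a finite set $E\subset\mathcal X$, put
$$f_E(w)=\sum_{x_1,\dots,x_r\in E}h(x_1,\dots,x_r)\,w_{x_1}\cdots w_{x_r}.$$
This polynomial is multiaffine. Conditions L1 and L2 hold on $E$ exactly when $f_E$ is Lorentzian.

**Lemma 5.4.** *Let $f\ne0$ be a homogeneous multiaffine polynomial of degree $r\ge2$ with nonnegative coefficients. If $f$ is quasi-concave on the probability simplex, then it is Lorentzian.*

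**Proof.** Write $f_x=\partial f/\partial w_x$, and let $e_x$ be a coordinate vector. For $u\ge0$ with $u_x=0$,
$$f_x(u)=\lim_{\varepsilon\downarrow0}\varepsilon^{1-r}f\Big(\big(1-\varepsilon\textstyle\sum_yu_y\big)e_x+\varepsilon u\Big).$$
The argument of $f$ is affine in $u$, and lies in the simplex for bounded $u$ and small $\varepsilon$. Pointwise limits preserve quasi-concavity, and $f_x$ does not depend on $w_x$. So $f_x$ is quasi-concave on the whole orthant.

For a multiaffine $\psi$, we have $\partial_y\psi(u)=\lim_{t\to\infty}\psi(u+te_y)/t$. Hence all derivatives of $f$ of positive order are quasi-concave on the orthant. A positive quasi-concave function that is homogeneous of degree $j\ge1$ has a concave $j$th root. These derivatives are therefore zero or log-concave.

By Lemma 5.3(iii) and (5), it remains to show that the Hessian $M$ of $f$ has at most one positive eigenvalue at every point of the positive orthant.

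*The case $r=2$.* Here $M$ is constant. Choose $x,y$ with $M_{xy}>0$, and put $\eta=e_y-e_x$. Let $v$ satisfy $e_x^{\mathsf T}Mv=0$, and put $\delta=v-(\sum_zv_z)e_x$. Since $M_{xx}=0$,
$$\sum_z\delta_z=0,\qquad e_x^{\mathsf T}M\delta=0,\qquad\delta^{\mathsf T}M\delta=v^{\mathsf T}Mv.$$
For $w$ in the open simplex near $e_x$, let
$$\delta_w=\delta-\frac{w^{\mathsf T}M\delta}{w^{\mathsf T}M\eta}\,\eta .$$
Then $f(w+t\delta_w)=f(w)+t^2\delta_w^{\mathsf T}M\delta_w/2$, so quasi-concavity gives $\delta_w^{\mathsf T}M\delta_w\le0$. Letting $w\to e_x$ gives $v^{\mathsf T}Mv\le0$. Thus $M$ is nonpositive on a hyperplane, as required.

*The case $r\ge3$.* Delete the variables that do not occur in $f$. We first show that $M$ is irreducible. Otherwise the variables split into two nonempty groups, with no monomial meeting both. If $u$ and $v$ are the uniform distributions on these groups, then
$$f(tu+(1-t)v)=t^rf(u)+(1-t)^rf(v),\qquad f(u),f(v)>0 .$$
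The minimum over $t$ is smaller than both endpoint values, contradicting quasi-concavity.

We finish with the spectral argument used in [1] and [17]. Concavity of $f_x^{1/(r-1)}$ gives
$$\nabla^2f_x\preceq\frac{r-2}{r-1}\,\frac{Me_xe_x^{\mathsf T}M}{f_x}.$$
Let $D=\operatorname{diag}((r-1)f_x/w_x)$. Euler's identity gives $\sum_xw_x\nabla^2f_x=(r-2)M$ and $Mw=Dw$. Hence $M\preceq MD^{-1}M$.

The matrix $A=D^{-1/2}MD^{-1/2}$ therefore satisfies $A\preceq A^2$. It is irreducible with nonnegative entries, and has the positive eigenvector $D^{1/2}w$ with eigenvalue $1$. By the Perron–Frobenius theorem, this eigenvalue is simple and is the largest. Every other eigenvalue satisfies $\lambda<1$ and $\lambda\le\lambda^2$, so $\lambda\le0$. ∎

**Lemma 5.5.** *Let $h$ be a dispersion kernel satisfying C1, L1 and L2, and let $F\in\mathcal P_+$. Put $B(\mu,\nu)=T(\mu,\nu,F^{r-2})$.*

*(i) $B$ is not positive definite on any two-dimensional subspace of $\mathcal S$.*

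*(ii) If $B(\delta,F)=0$, then $B(\delta,\delta)\le0$.*

*(iii) If $B(\delta,F)=B(\delta,\delta)=0$ and $\delta$ is absolutely continuous with respect to $F$, then $T(\delta,x_1,\dots,x_{r-1})=0$ for all $x_1,\dots,x_{r-1}\in\mathcal X$.*

**Proof.** Let $G_1=F$ and $G_2,\dots,G_m\in\mathcal P$. Let $\hat G_1,\dots,\hat G_m$ be the empirical distributions of independent samples of size $N$ from them. By Lemma 5.3(i), the polynomial $t\mapsto\Delta(\sum_jt_j\hat G_j)$ is Lorentzian.

Terms with a repeated observation vanish. Its coefficients are thus multisample $U$-statistics, up to factors tending to one, and converge in probability to those of $\Delta(\sum_jt_jG_j)$. Passing to an almost surely convergent subsequence and using Lemma 5.3(ii), we see that the latter polynomial is Lorentzian. Its derivative of order $r-2$ in $t_1$ has Hessian $r!\,(B(G_i,G_j))$. This proves (i), and (ii) follows because $B(F,F)>0$.

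Under the assumptions of (iii), apply the Cauchy–Schwarz inequality to $-B$ on $\{\mu:B(\mu,F)=0\}$. Together with $B(\delta,F)=0$, it gives
$$T(x,\delta,F^{r-2})=0\qquad\text{for all }x. \tag{6}$$
This proves (iii) for $r=2$.

For $r\ge3$ we use induction, following the finite-dimensional argument of [13], with an extra step for points outside the support of $F$. The kernel $h_x=h(x,\cdot,\dots,\cdot)$ is either zero or a dispersion kernel of degree $r-1$ satisfying C1, L1 and L2.

If $h_x$ is not zero, then $x$ belongs to a basis. By the symmetric form of the exchange property ([5, Section 2.1]), every basis either contains $x$ or has an element that can be replaced by $x$. Thus $h(y_1,\dots,y_r)>0$ implies
$$\sum_{j=1}^rh(x,y_1,\dots,y_{j-1},y_{j+1},\dots,y_r)>0.$$
Integrating, we get $T(x,F^{r-1})>0$. So the lemma in degree $r-1$ applies to $h_x$ and $F$.

Put $Q(x)=T(x,\delta,\delta,F^{r-3})$. By (6) and the induction hypothesis, $Q(x)\le0$ for every $x$, and
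$$Q(x)=0\quad\Longrightarrow\quad T(x,\delta,x_2,\dots,x_{r-1})=0\ \text{ for all }x_2,\dots,x_{r-1}. \tag{7}$$
Both statements are trivial when $h_x=0$.

Since $\int Q\,dF=B(\delta,\delta)=0$, we have $Q=0$ almost everywhere for $F$, and hence for $|\delta|$. For an arbitrary $z\in\mathcal X$, (7) now gives
$$Q(z)=\int T(x,\delta,z,F^{r-3})\,d\delta(x)=0 .$$
A second application of (7) proves (iii). ∎

**Proof of Theorem 2.1.** Each $\ell_k$ is convex and has minimum $0$ at $U_k$. For feasible weights, the numbers $n_kp_i\{1+\lambda(\hat V_i^k-\theta)\}$ have mean one. Jensen's inequality therefore gives
$$\ell_k(\theta)\ge2\sum_i\log\{1+\lambda(\hat V_i^k-\theta)\} \tag{8}$$
whenever the logarithms are defined.

Suppose that (1) fails. By Lemma 5.1, there is $\eta>0$ such that, with probability tending to one, every $\theta$ is at distance at least $\eta$ from some $U_k$. Use (8) at $\theta=U_k\pm\eta$ with $\lambda=\mp n^{-1/2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, with probability tending to one,
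$$\ell_k(U_k\pm\eta)\ge2n_k\Big(\frac{\eta}{\sqrt n}-\frac{s_k^2+\eta^2}{n}\Big).$$
The right side tends to infinity in probability for every $k$. Convexity of the $\ell_k$ proves (ii).

For (i) and (iii), let $\theta_0$ be the common value in (1), and put $\xi_k=\sqrt n(U_k-\theta_0)/r$. The Hoeffding decomposition gives
$$U_k-\mathbb EU_k=\frac r{n_k}\sum_{i\in\text{sample }k}\{g_{F_k}(X_i)-\mathbb Eg_{F_k}(X_i)\}+o_p(n^{-1/2}). \tag{9}$$
In case (i), $\mathbb EU_0=\theta_0$. In case (iii), $\mathbb EU_0=\theta_0+o(n^{-1/2})$ by (2). In both cases, $(\xi_0,\dots,\xi_K)$ converges in distribution to a centered Gaussian vector.

By convexity, the infimum defining $R$ may be restricted to $[\min_kU_k,\max_kU_k]$, an interval of length $O_p(n^{-1/2})$. For $\theta$ in this interval, put $\lambda=(U_k-\theta)/s_k^2$. Lemma 5.1 gives $\max_i|\lambda(\hat V_i^k-\theta)|=o_p(1)$, uniformly in $\theta$. So the weights
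$$p_i=n_k^{-1}\{1-\lambda(\hat V_i^k-U_k)\}$$
are feasible with probability tending to one. They bound $\ell_k(\theta)$ from above, and (8) bounds it from below. Expanding the logarithms shows that both bounds equal $n_k(U_k-\theta)^2/s_k^2+o_p(1)$, uniformly in $\theta$. With $\alpha_0=1$, we obtain
$$-2\log R=\min_t\sum_{k=0}^K\frac{\alpha_k(\xi_k-t)^2}{\sigma^2(F_k)}+o_p(1). \tag{10}$$
The limit is a quadratic form in a centered Gaussian vector. It lies below any positive critical value with positive probability, which proves (iii).

In case (i), all the variances equal some $\sigma^2$, and (9) gives $\xi_0=\sum_{k\ge1}\alpha_k\xi_k+o_p(1)$. Hence (10) reduces to
$$\sigma^{-2}\sum_{k=1}^K\alpha_k\Big(\xi_k-\sum_{j=1}^K\alpha_j\xi_j\Big)^2+o_p(1).$$
The variables $\sqrt{\alpha_k}\,\xi_k/\sigma$, $k\ge1$, are asymptotically independent and standard normal. The limit is $\chi^2_{K-1}$. ∎

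**Proof of Theorem 2.2.** Clearly (b) implies (a).

Assume (c), say with $\Delta$ strictly quasi-concave, and let $F_1,\dots,F_K$ be not all equal. Choose $j$ with $F_j\ne F_0$, and write $F_0=\alpha_jF_j+(1-\alpha_j)G$, where $G$ is a mixture of the other distributions. Then $G\ne F_j$, so
$$\Delta(F_0)>\min\{\Delta(F_j),\Delta(G)\}\ge\min_{k\ge1}\Delta(F_k).$$
Thus (1) fails, which proves (b).

Assume (a). Taking $F_2=\dots=F_K$ gives the pooling property for $(\alpha_1,1-\alpha_1)$. Suppose that $\Delta$ is neither quasi-concave nor quasi-convex on $\mathcal Q$. Two segments witnessing these failures lie in a polytope in $\mathcal Q$ of dimension at least two. The parameter $\Delta$ is a polynomial on its affine hull. By Lemma 5.2 with $Z=\emptyset$, either $\Delta$ or $-\Delta$ is quasi-concave on its relative interior, and hence on the whole polytope. This is a contradiction.

We may therefore assume that $\Delta$ is quasi-concave. By the pooling property, it is constant on no nontrivial segment. Suppose that an interior point of a segment has value equal to the smaller endpoint value. This value is the minimum over the segment, so there are points with strictly larger values on both sides. That contradicts quasi-concavity, and (c) follows. ∎

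**Proof of Theorem 2.3.** Statement (c) makes $\Delta$ strictly quasi-concave, so (b) follows as in the preceding proof, together with Theorem 2.1(ii). Clearly (b) implies (a).

*(d) implies (c).* Let $G_1\ne G_2$ belong to $\mathcal P_+$, let $F$ be an interior point of the segment between them, and put $\mu=G_2-G_1$. By Lemma 5.5(ii), both terms on the right of (5) are nonpositive. If both vanish, then $a=0$, $\delta=\mu$ and $B(\delta,\delta)=0$. Since $\mu$ is absolutely continuous with respect to $F$, Lemma 5.5(iii) and L3 give $\mu=0$, a contradiction. So the second derivative of $\log\Delta$ is negative along the open segment.

*(a) implies (d).* Apply Theorem 2.1(iii) with $F_2=\dots=F_K$ and $n_k=\alpha_kn+O(1)$. Consistency then has the following consequence.

> $(*)$ There are no distinct $F,G\in\mathcal P_+$ such that $F$, $G$ and $\alpha_1F+(1-\alpha_1)G$ are non-degenerate and have the same value of $\Delta$.

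Let $E$ be finite. If $f_E=0$ or $|E|\le2$, then $f_E$ is Lorentzian. Otherwise, write $f=f_E$ and let $\Omega$ be the open probability simplex on $E$, of dimension $m=|E|-1\ge2$. The polynomial $f$ is positive on $\Omega$ and zero at the vertices. For $w\in\Omega$, we have $g_w(x)=f_x(w)/r$. So the degenerate distributions in $\Omega$ form the critical set $Z$ of $f|_\Omega$.

We claim that $\dim Z\le m-2$. If not, $Z$ contains a smooth hypersurface of $\Omega$. The gradient of $f|_\Omega$ vanishes along it. At one of its points $w$, the Hessian $M$ of $f$ therefore has rank at most one as a form on the zero-sum vectors. The vector $Mw=(r-1)\nabla f(w)$ has equal coordinates, so $w$ is $M$-orthogonal to the zero-sum vectors. Hence $\operatorname{rank}M\le2$.

If $r\ge3$, three points $x,y,z$ of a basis give a principal minor $2M_{xy}M_{yz}M_{xz}>0$, a contradiction. If $r=2$, then
$$f(w+\delta)=f(w)\pm L(\delta)^2$$
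for zero-sum $\delta$, where $L$ is a linear form. It is nonzero because $f$ is not constant on $\Omega$. Since $m\ge2$, there is a segment in $\Omega$ on which $L(\cdot-w)$ is a nonzero constant. Its points are non-degenerate and have the same value of $f$, contradicting $(*)$. The claim is proved.

By $(*)$ and Lemma 5.2, $f$ is quasi-concave or quasi-convex on $\Omega$, and hence on the closed simplex. A quasi-convex function is bounded above by its largest value at a vertex, which here is zero. So $f$ is quasi-concave, and it is Lorentzian by Lemma 5.4. This proves L1 and L2. The argument used $(*)$ only for distributions on $E$, so it also proves the last assertion of the theorem.

Finally, suppose that distinct $F,G\in\mathcal P$ violate L3. Then $T$ vanishes whenever one of its arguments is $F-G$. Let $G_0$ put positive masses, not all equal, on the points of one basis. On these points, $g_{G_0}$ is inversely proportional to the mass and so is not constant.

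For $0<t<1$, consider the segment joining $(1-t)G_0+tF$ to $(1-t)G_0+tG$. On it, $\Delta$ is constant and positive. For small $t$, the function $g$ of every distribution on the segment is still nonconstant on the atoms of $G_0$. These distributions are therefore non-degenerate, contradicting $(*)$. Hence L3 holds. ∎

**Proof of Corollary 2.2.** Fix $o\in\mathcal X$ and take $b(x)=1+\rho(o,x)$. Condition L1 holds for a metric, so (i) follows from Theorem 2.3.

Negative type implies L2 by Remark 2.2. Conversely, assume L2 and let $\rho$ be unbounded. Let $\delta\in\mathcal S$ have total mass zero, and let $\nu_z$ be the sum of the unit masses at $o$ and $z$. Then $T(\nu_z,\nu_z)=2\rho(o,z)$, while the triangle inequality gives
$$|T(\nu_z,\delta)|\le2\int\rho(o,y)\,d|\delta|(y).$$
If $T(\delta,\delta)>0$, then $T$ is positive definite on the span of $\nu_z$ and $\delta$ when $\rho(o,z)$ is large. This contradicts Lemma 5.5(i). Thus $T(\delta,\delta)\le0$ for all such $\delta$. Since $\mathcal E(F,G)=-T(F-G,F-G)$, this proves (ii).

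For (iii), strong negative type makes $\Delta$, and hence $\log\Delta$, strictly concave on $\mathcal P_+$. So the test is consistent.

Conversely, suppose that the test is consistent. We have just shown that $T$ is nonpositive on measures of total mass zero. Let $\mathcal E(F,G)=0$ and $\delta=F-G$. The Cauchy–Schwarz inequality shows that $T(x,\delta)$ is a constant $c$, independent of $x$. Choose a unit vector $v$ at which the norm is differentiable, with derivative $L$. Dominated convergence gives, for both choices of sign,
$$c=\lim_{t\to\infty}\int\big(\|\pm tv-y\|-t\big)\,d\delta(y)=\mp\int L(y)\,d\delta(y).$$
Hence $c=0$, and L3 gives $F=G$. ∎
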